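# Damped Max-sum on Trees: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-sum solves tree-structured distributed constraint optimization problems (DCOPs) exactly. Cohen and Zivan's main theorem states that, when its messages are damped, it still does so in weakly polynomial time. Their argument is a sketch, based on letting nodes take turns and tracking additive errors.

In this paper we give a short, complete proof in the same setting: binary non-negative constraints, a unique optimum, zero initial messages, and a fixed damping factor $0<\lambda<1$ at the variable-nodes. A single induction shows that every message lies between its exact value and a fraction of that value, and this fraction does not depend on the costs or on the branching of the tree. The resulting convergence criterion is attained on a chain. The original iteration count follows when there are at least three variables and its cost ratio is at least $(3/\lambda)^4$. For small ratios that count can fail.

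## 1 Introduction

Max-sum [5] is a message-passing algorithm for DCOPs. On a tree it carries out dynamic programming and finds the optimal solution. On graphs with cycles it often behaves better with *damping*, which mixes each new message with the previous one. An agent usually cannot tell whether the graph is a tree, so it matters that damping does not destroy the guarantee for trees.

Cohen and Zivan [3, Proposition 2] state that it does not: Damped Max-sum reaches the optimum of a tree-structured problem in weakly polynomial time. They let the variable-nodes work in turn, from the leaves inward, until each message is within an "ignorable" additive error. Completing this argument requires relating that schedule to the real one, and controlling errors that add up wherever branches meet.

Both tasks disappear if we measure *relative* error. Suppose that every message entering a node lies between $p$ times its exact value and its exact value. Since costs are non-negative, the same holds for the node's calculation, with the same $p$. Damping then only averages these fractions. For the setting of Sects. 3 and 4, this gives the following contributions:

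1. We prove the theorem by one induction. The proof needs no phases, norms or stability parameter, and does not assume the convergence of standard Max-sum.
2. Let $n$ be the number of variables, $C$ the cost of the second-best solution, and $\epsilon$ its gap to the optimum. We show that the selected solution is optimal in every iteration
$$t>2n-3+2\log_{1/\lambda}(2^{n-2}C/\epsilon).$$
This comes from a criterion that is best possible in terms of $n$, $\lambda$ and $C/\epsilon$.
3. We derive the explicit count of [3, Lemma 2] for $n\ge3$, with its cost ratio raised to $(3/\lambda)^4$ if it is smaller. We also show that some such correction is necessary.

## 2 Related Work

The theorem, and the chain that we use for the lower bound, are due to Cohen and Zivan [3]. The theorem appears again in the journal version [2]. Later work studies damping on graphs with cycles [10] and the reasons for its success [9]. The remarks in [3] about single cycles and Max-sum_ADVP are separate from the tree theorem, and we do not treat them.

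Other analyses of damped message passing bound additive errors. Noorshams and Wainwright [8] analyze a stochastic, damped sum-product algorithm on trees, using a nilpotent matrix to track the errors. Cheng et al. [1] obtain geometric convergence of damped updates when the undamped map is a strict contraction.

Trapping the iterates of a monotone concave map between multiples of its fixed point is a classical technique [6]. Lincoln and Rantzer [7] use such bounds in dynamic programming with non-negative costs. Binomial weights are also familiar from averaged fixed-point iterations, for example in the shift example of Cominetti et al. [4]. Our contribution is to apply these ideas to Damped Max-sum. No result from these works is needed below.

## 3 Background

### 3.1 Distributed Constraint Optimization

A binary DCOP has $n\ge2$ variables with finite domains. A constraint between variables $y$ and $z$ assigns a real cost $f_{yz}(d,d')\ge0$ to each pair of their values. A *solution* assigns a value to every variable, and its cost is the sum of the constraint costs. We assume that the constraints form a tree and, as in [3], that the optimal solution is unique.

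Let $C$ be the least cost of a non-optimal solution; if there is none, there is nothing to prove. Write $C-\epsilon$ for the optimal cost, so $0<\epsilon\le C$.

### 3.2 Max-Sum

Max-sum has a variable-node for each variable and a function-node for each constraint. A message to or from a variable-node is a vector indexed by that variable's values. All messages are zero in iteration $0$. In iteration $t\ge1$, the function-node $f=f_{yz}$ sends to $y$ the vector
$$R^t_{f\to y}(d)=\min_{d'}\big[f_{yz}(d,d')+Q^{t-1}_{z\to f}(d')\big],\tag{1}$$
where $Q_{z\to f}$ is the message from $z$ to $f$, defined next. Variable $y$ selects a value that minimizes its *belief* $b^t_y=\sum_f R^t_{f\to y}$.

## 4 Introducing Damping into Max-Sum

Fix $0<\lambda<1$. As in [3], damping is applied at the variable-nodes:
$$Q^t_{y\to f}=\lambda Q^{t-1}_{y\to f}+(1-\lambda)\Big(\sum_{f'\ne f}R^{t-1}_{f'\to y}-\alpha\Big).\tag{2}$$
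Standard Max-sum is the case $\lambda=0$. The scalar $\alpha$ is a normalization, which may vary from message to message. By induction, it only shifts all entries of each message by a common amount. It therefore affects no selection, and we take $\alpha=0$.

Root the tree at any variable $x$. The *height* of a variable is the number of constraints on a longest downward path from it. For $y\ne x$, let $Q^t_y$ be the message that $y$ sends toward the root. Given vectors $q_z$ for the children of $y$, put
$$U_y(q)(d)=\sum_{z\text{ child of }y}\ \min_{d'}\big[f_{yz}(d,d')+q_z(d')\big].$$
Substituting (1) into (2) gives $Q^0_y=Q^1_y=0$ and
$$Q^t_y=\lambda Q^{t-1}_y+(1-\lambda)U_y(Q^{t-2})\quad(t\ge2),\qquad b^t_x=U_x(Q^{t-1})\quad(t\ge1).\tag{3}$$

Let $M_y(d)$ be the least total cost of the constraints in the subtree of $y$, given $y=d$. Once $y$ is assigned, its branches can be minimized separately, so $M_y=U_y(M)$. At the root, $M_x(d)$ is the cost of the best solution with $x=d$.

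## 5 Convergence Runtime Bounds

Both bounds use the scalar analogue of (3). Set $p_0^t=1$ for all $t\ge0$. For $k\ge1$, set $p_k^0=p_k^1=0$ and
$$p_k^t=\lambda p_k^{t-1}+(1-\lambda)p_{k-1}^{t-2}\qquad(t\ge2).\tag{4}$$
All these numbers lie in $[0,1]$. The condition that governs iteration $t\ge1$ is
$$p_{n-2}^{t-1}\,C>C-\epsilon.\tag{5}$$
We first show that (5) is necessary on a chain. We then show, independently, that it is sufficient on every tree.

**Lemma 1.** *For every $n\ge3$ and $0<\epsilon<C$, there is a chain with these parameters whose last variable strictly prefers its optimal value in iteration $t$ if and only if (5) holds.*

**Proof:** We use the example of [3], with finite costs. The variables $X_1,\dots,X_n$ take values $a$ and $b$. Unequal values of neighbors cost $2C$. Equal values cost $0$, except that $(a,a)$ costs $C$ on the first constraint and $(b,b)$ costs $C-\epsilon$ on the last. The optimum is all $b$, and the second-best solution is all $a$.

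Root the chain at $X_n$. No minimum in (3) is attained by an unequal pair. Comparing (3) with (4) gives $Q^t_{X_{k+1}}=(p_k^tC,\,0)$ for $1\le k\le n-2$. Hence $b^t_{X_n}=(p^{t-1}_{n-2}C,\ C-\epsilon)$. □

**Proposition 1.** *On this chain, $X_n$ selects a non-optimal value whenever $1\le t<2(n-2)+\log_{1/\lambda}(C/\epsilon)$.*

**Proof:** For $k\ge1$, recursion (4) gives $p_k^s=0$ for $s<2k$, and $1-p_k^s\ge\lambda(1-p_k^{s-1})$ for $s\ge1$. Thus $1-p^{t-1}_{n-2}\ge\min\{1,\lambda^{t-2(n-2)}\}>\epsilon/C$, and $X_n$ strictly prefers $a$. □

We now prove the main theorem. Inequalities between vectors are entrywise.

**Lemma 2.** *If $y\ne x$ has height at most $k$, then $p_k^tM_y\le Q_y^t\le M_y$ for all $t\ge0$.*

**Proof:** For any variable $y$, including the root, and any $p\in[0,1]$,
$$pM_z\le q_z\le M_z\ \text{ for all children } z\quad\Longrightarrow\quad pM_y\le U_y(q)\le M_y.\tag{6}$$
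Indeed, $f_{yz}\ge0$ gives $p(f_{yz}+M_z)\le f_{yz}+q_z\le f_{yz}+M_z$. Minimize over the value of $z$ and sum over $z$.

Now use induction on $t$. If $k=0$, then $Q_y^t=M_y=0$. If $k\ge1$ and $t\le1$, then $p_k^t=0$ and $Q_y^t=0$. Otherwise, the induction hypothesis and (6) give
$$p_k^{t-1}M_y\le Q_y^{t-1}\le M_y,\qquad p_{k-1}^{t-2}M_y\le U_y(Q^{t-2})\le M_y.$$
Averaging these with weights $\lambda$ and $1-\lambda$ proves the claim, by (3) and (4). □

**Proposition 2 (main theorem).** *On a tree-structured binary DCOP with non-negative costs and a unique optimum, Damped Max-sum with $0<\lambda<1$ selects the optimal solution in every iteration $t$ that satisfies (5). This includes every*
$$t>2n-3+2\log_{1/\lambda}\big(2^{n-2}C/\epsilon\big).\tag{7}$$

**Proof:** Root the tree at any variable $x$. Let $d^*$ be its optimal value and $d$ any other value. The children of $x$ have height at most $n-2$, so Lemma 2, (6) and (5) give
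$$b_x^t(d^*)\le M_x(d^*)=C-\epsilon<p_{n-2}^{t-1}\,C\le p_{n-2}^{t-1}M_x(d)\le b_x^t(d).$$
Hence $x$ selects $d^*$.

For (7), put $\rho=\sqrt\lambda$. The numbers $(1+\rho)^k\rho^{t-2k}$ satisfy recursion (4), because $\rho^2/\rho+(1-\rho^2)/(1+\rho)=1$. The numbers $1-p_k^t$ also satisfy it, and are no larger in the initial cases $k=0$ and $t\le1$. Therefore $1-p_k^t\le(1+\rho)^k\rho^{t-2k}$ always. Under (7) we get $1-p_{n-2}^{t-1}\le2^{n-2}\rho^{t-2n+3}<\epsilon/C$, which is (5). □

For integer costs at most $W$ we have $C/\epsilon\le nW$, and $\ln(1/\lambda)\ge1-\lambda$. So $O\big((n+\log W)/(1-\lambda)\big)$ iterations suffice, which is weakly polynomial for fixed $\lambda$. Rational costs reduce to this case by scaling.

We note that the proof also applies if function-nodes damp too, with the same $\lambda$. Observation (6) holds for the sum and the minimum separately, so Lemma 2 can be run over both kinds of nodes. Heights are then at most $2n-3$, and $p_{k-1}^{t-1}$ replaces $p_{k-1}^{t-2}$ in (4). The same calculation gives $1-p_k^t\le(1+\rho)^k\rho^{t-k}$, and hence (7) with $2^{2n-3}$ in place of $2^{n-2}$.

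## 6 Comparison with the Original Bound

The main theorem is now proved. This section only translates it into the parameters of [3, Lemma 2], which gives the count
$$2(n-2)\log_{1/\lambda}(\widehat C/\eta).$$
Here $\widehat C$ is the largest cost sent by standard Max-sum. We allow any normalization, taking absolute values if it produces negative entries. The number $\eta$ is the threshold up to which a sent cost can be lowered without changing the receiver's decision. We evaluate $\eta$ on the converged messages, since ties in the first iterations would make it zero. Protecting earlier messages as well could only decrease $\eta$, and Proposition 3 would remain valid.

**The count needs a correction for small ratios.** On the chain of Lemma 1, with $\alpha=0$, we have $\widehat C=C$ and $\eta=\epsilon$. As $\lambda\to0$ the count tends to $0$, whereas Proposition 1 requires at least $2(n-2)$ iterations.

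The count also fails at $\lambda=1/2$. By Pascal's rule,
$$p_k^t=\Pr[\mathrm{Bin}(t-k,1-\lambda)\ge k]\qquad(t\ge k).$$
For $C=2$ and $\epsilon=1$ the count is $2(n-2)$, but this formula shows that $X_n$ selects the wrong value whenever $1\le t<3(n-2)$.

For larger ratios the count follows from Proposition 2, with two iterations to spare for rounding and numbering.

**Proposition 3.** *In the setting of Proposition 2, let $n\ge3$ and $K=\max\{\widehat C/\eta,\,(3/\lambda)^4\}$. The optimal solution is selected in every iteration $t\ge2(n-2)\log_{1/\lambda}K-2$.*

**Proof:** Lemma 2 also holds for $\lambda=0$, where $p_k^t=1$ for $t\ge2k$. So the messages and beliefs of standard Max-sum eventually equal the vectors $M$, up to additive constants.

Take a variable on which a second-best solution differs from the optimum. Its two lowest beliefs differ by $\epsilon$, so $\eta\le\epsilon$. Next, for converged messages, the minimum in (1) at the optimal value of $y$ is attained by the optimal value of $z$. Each constraint cost in the optimum is thus a difference of two sent costs, and $C-\epsilon\le2(n-1)\widehat C$. With $h=n-2$, these two facts give
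$$C/\epsilon\le1+2(n-1)\widehat C/\eta\le(2h+3)K.$$

If $h=1$, then $1-p_1^{t-1}=\lambda^{t-2}\le K^{-2}\lambda^{-4}<1/(5K)\le\epsilon/C$, so (5) holds. If $h\ge2$, then
$$K^{h-1}\ge81^{h-1}\lambda^{-4(h-1)}>2^h(2h+3)\,\lambda^{-(h+3/2)}.$$
Taking logarithms gives $2h\log_{1/\lambda}K-2>2h+1+2\log_{1/\lambda}(2^hC/\epsilon)$, so (7) holds. □

Nothing is lost for small ratios either. Suppose that $\alpha=0$ and every domain has at least two values. The converged belief of a leaf is a single message with an entry of at least $C$, so $C/\epsilon\le\widehat C/\eta$. Hence the optimum is selected whenever
$$1-p_{n-2}^{t-1}<\eta/\widehat C.$$
On the chain, this condition is also necessary for a strict preference. In this case, therefore, apart from tie-breaking, no better guarantee in terms of $n$, $\lambda$ and $\widehat C/\eta$ exists.

## 7 Conclusion

With non-negative costs and zero initial messages, the sums and minima of Max-sum preserve relative error, and damping averages it. The analysis of every tree therefore reduces to one scalar recursion, which a chain follows exactly. This proves weakly polynomial convergence to a unique optimum for every fixed $0<\lambda<1$. It also determines the worst-case number of iterations in terms of $n$, $\lambda$ and $C/\epsilon$, up to tie-breaking.
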